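# How Much Data Does It Take to Know When to Stop? A Sharp Threshold for Early Stopping with the $L_1$-norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model is to be trained on $N$ samples by gradient flow, and stopped when its $L_1$ population loss is smallest. We ask how large a pilot sample is needed to choose the stopping time in advance. We allow any dimension and any bounded data distribution whose test errors are sub-Gaussian, and we assume no regression model. On a fixed time horizon, we prove that a pilot of size $n\le N$ gives vanishing regret against the best stopping time if and only if

$$n=N/(\log N)^{o(1)}.$$

A vanishing fraction of the data therefore suffices, but no fixed power of $\log N$ can be saved. The choice of loss matters: on the same class, the squared loss can be forecast from any $n\gg N/\log N$, as in the unseen species problem. Our rule rests on a distribution-free fact: the moments of the test error are analytic functions of the inverse sample size. The lower bound uses predictions that are bounded at real training times and very large at complex ones.

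## 1 Introduction

Let $\mathcal D$ be an unknown distribution of input/output pairs. A linear model is fitted to $N$ samples by gradient flow (GF) on the quadratic loss. Its population loss $L_{\mathcal D}(t)$, measured with the $L_1$-norm, need not decrease with the training time $t$, and one would like to halt at its minimum.

Hoang, Berret, Bruneau and Fribourg (2026) propose to find this time before training and without a model for $\mathcal D$. From the eigendecomposition of the Gram matrix, they estimate the first local minimum of a Rademacher bound on $L_{\mathcal D}$. Their criterion reads all $N$ samples, and its agreement with the true optimum is supported by experiments.

We study what can be known before the training set is even available. A rule sees only a *pilot* of $n$ samples and names a stopping time for the run on $N$ samples. It competes with an oracle that knows both $\mathcal D$ and the training set. Theorem 4 determines when such a rule can succeed:

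- For every $\varepsilon>0$ there is a $\gamma>0$ such that $N/(\log N)^\gamma$ samples give regret at most $\varepsilon$. The rule combines validation errors of short runs on the pilot.
- For every $\gamma>0$ there is an $\varepsilon>0$ such that no rule achieves regret $\varepsilon$ from $N/(\log N)^\gamma$ samples.

The positive result covers both under- and overparameterized models. All proofs are in the appendices.

### Comparison with related work

Analytic stopping times and risk curves have been derived under regression or random matrix models (Raskutti et al., 2014; Ali et al., 2019; Advani et al., 2020). Patil et al. (2024) prove that leave-one-out cross-validation finds the best stopping time in the proportional regime, under a transport inequality for the features. It uses the entire training set. Extrapolation of learning curves from small samples is usually done by fitting a parametric shape (see Viering and Loog, 2023).

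The closest theoretical results concern estimation from sublinear data. Following Good and Toulmin (1956), Orlitsky et al. (2016) and Valiant and Valiant (2016) show that $n$ observations predict the number of new species among about $n\log n$ further ones. Orlitsky et al. prove this range optimal. With orthogonal inputs, our loss curve is a quantity of this kind (Example 3), so one might expect the same range here. Theorem 4 shows that it fails.

Kong and Valiant (2018) estimate the squared error of the *best* linear predictor from fewer samples than the dimension, and treat classification under a Gaussian logistic model. They raise the question of more general losses. Our target is the non-quadratic loss of the predictor that GF will actually produce.

Several tools are borrowed. Combining estimates at different sample sizes is the generalized jackknife (see Jiao and Han, 2020). The interpolation in Proposition 1 is the argument of Stein (1970) for diffusion semigroups. Lower bounds for absolute moments by moment matching go back to Lepski et al. (1999) and Cai and Low (2011). Appendix E.5 is a leave-one-out analysis in the spirit of El Karoui et al. (2013).

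### Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for a random variable $Y$. Constants $c,C>0$ may depend on their subscripts and on the parameters $M,T$ below. They never depend on the dimension, the sample sizes or $\mathcal D$.

## 2 Preliminary Results

We consider distributions $\mathcal D$ of pairs $(h,y)\in\mathbb R^m\times\mathbb R$ with $\|h\|\le1$ and $|y|\le1$. The dimension $m$ is arbitrary.

### 2.1 Population loss and regret

A training set $S$ of $\nu$ i.i.d. samples gives a matrix $K$ with rows $h_i^\top$ and a vector $\mathbf y$ of outputs. As in Hoang et al. (2026), GF is

$$\dot a_S=-K^\top(Ka_S-\mathbf y),\qquad a_S(0)=0 .$$

The solution is entire in $t$. For $t\ge0$ it satisfies $\|a_S(t)\|^2\le\nu t$ and $\|\dot a_S(t)\|\le\nu$. For a fresh pair $(h,y)\sim\mathcal D$, define the test error and the losses

$$F_\nu(t)=a_S(t)^\top h-y,\qquad L_{\mathcal D}(t)=\mathbb E\big[|F_N(t)|\,\big|\,S\big],\qquad \bar L(t)=\mathbb E|F_N(t)| .$$

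Fix $T,M>0$. The gradient is a sum over the samples, so the horizon $T$ is the horizon $NT$ for the averaged loss. Let $\mathcal P_N$ be the class of distributions, in any dimension, such that

$$\|F_\nu(t)\|_q\le M\sqrt q\qquad(\nu\le N,\ \ 0\le t\le2T,\ \ 1\le q\le\log N).\tag{1}$$

A *rule* is a possibly randomized function $\hat t\in[0,T]$ of a pilot of $n\le N$ i.i.d. samples. The pilot may be part of $S$ or independent of it. The minimax regret is

$$\mathcal R(n,N)=\inf_{\hat t}\ \sup_{\mathcal D\in\mathcal P_N}\mathbb E\Big[L_{\mathcal D}(\hat t)-\min_{0\le t\le T}L_{\mathcal D}(t)\Big].$$

### 2.2 Gradient flow at complex times and sample sizes

Put $t(\zeta)=(\zeta+1/(2T))^{-1}$. This map sends $(0,\infty)$ onto $(0,2T)$.

**Proposition 1.** *For every $\mathcal D$, every $\nu$ and $\operatorname{Re}t\ge0$, we have $\|F_\nu(t)\|_2\le1+|t|$. If $\mathcal D\in\mathcal P_N$ and $2\le q\le\frac12\log N$, then*

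$$\|F_N(t(\zeta))\|_q\le C_q\qquad\text{for }\ |\arg\zeta|\le\frac{\pi}{2(q-1)} .$$

**Proposition 2.** *Let $\mathcal D$ be arbitrary, let $q,n\ge1$ be integers, and let $0<\tau\le n$. There is a holomorphic function $\Phi$ on $|u|<1/(120q\tau)$, bounded by $3(16n)^{q/2}$, such that*

$$\Phi(1/\nu)=\mathbb E\,F_\nu(\tau/\nu)^q\qquad\text{for every integer }\nu>120q\tau .$$

**Proposition 3.** *Let $\varphi(x)=|x|$, or $\varphi(x)=x^q$ with $q$ fixed and even. For large $N$, all $\mathcal D\in\mathcal P_N$, $2\le\nu\le N$ and $t\le2T$,*

$$\mathbb E\,\big|\mathbb E[\varphi(F_\nu(t))\mid S]-\mathbb E\varphi(F_\nu(t))\big|\le C_\varphi\,\nu^{-1/6}.\tag{2}$$

*Moreover, there is a fixed grid $\mathcal T\subset[0,T]$ of $O(\log^3N)$ points such that, uniformly over $\mathcal P_N$,*

$$\min_{\mathcal T}\bar L\le\min_{[0,T]}\bar L+o(1),\qquad \mathbb E\sup_{t\le T}|L_{\mathcal D}(t)-\bar L(t)|=o(1).\tag{3}$$

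## 3 Estimating the Stopping Time from a Pilot

**Theorem 4.** *Fix $M,T>0$.*

1. *For $\varepsilon\in(0,1)$, let $\gamma=c\,\varepsilon^2/(1+M)^2$, where $c>0$ is a small absolute constant. For large $N$, if $n\ge N/(\log N)^\gamma$ then $\mathcal R(n,N)\le\varepsilon$.*
2. *For every $\gamma>0$ there is an $\varepsilon>0$ such that, for large $N$, if $n\le N/(\log N)^\gamma$ then $\mathcal R(n,N)\ge\varepsilon$.*

*Consequently, for any sequence $n=n_N\le N$,*

$$\mathcal R(n,N)\to0\quad\Longleftrightarrow\quad\log(N/n)=o(\log\log N).$$

### 3.1 The stopping rule

Let $k=\lfloor(\log n)/100\rfloor$ and $\nu_j=\lfloor n/2\rfloor-j\lfloor n/(5k)\rfloor$ for $0\le j\le k$. For even $q$ and $t\in(0,T]$, we estimate $\mathbb EF_N(t)^q$ in three steps.

1. Run GF on the first $\nu_j$ pilot samples. Record the mean $q$-th power of its errors on the last $\lfloor n/2\rfloor$ pilot samples.
2. For $\tau$ up to a small multiple of $n$, take the values recorded at the times $\tau/\nu_j$. Interpolate them by a polynomial of degree $k$ in $1/\nu_j$, and evaluate it at $1/N$. This estimates $\mathbb EF_N(\tau/N)^q$.
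3. Combine $k$ of these short-time estimates, with the coefficients in (8), to reach the time $t$. Call the result $\hat\mu_q(t)$.

**Proposition 5.** *For even $q\ge2$, large $n\le N$, $\mathcal D\in\mathcal P_N$ and $t\in(0,T]$,*

$$\mathbb E\,\big|\hat\mu_q(t)-\mathbb EF_N(t)^q\big|\le C_q\,n^{-1/12}+C_q\exp\!\big(-c_q\,(n/N)^{q-1}\log n\big).$$

The rule approximates $|x|$ by an even polynomial $\sum_qp_qx^q$, and minimizes $\sum_qp_q\hat\mu_q(t)$ over $\mathcal T$.

**Remark** ($L_1$-norm versus $L_2$-norm). For $q=2$, the bound tends to zero as soon as $n\gg N/\log N$. A pilot of size $N/\sqrt{\log N}$ therefore forecasts the expected squared loss on all of $\mathcal P_N$. By Theorem 4, it cannot locate the best time for the $L_1$ loss. The difference is that $|x|$ involves moments of every order, and the sector in Proposition 1 narrows as the order grows.

### 3.2 Why no power of the logarithm can be saved

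**Proposition 6.** *Let $0<\gamma\le1$. There are $\varepsilon>0$, $t_0\in(0,T)$ and, for each large $N$, two random distributions $\mathcal D_0,\mathcal D_1$ with the following properties.*

1. *For $n\le N/(\log N)^\gamma$, the two marginal laws of the pilot are at total variation distance $o(1)$.*
2. *With probability $1-o(1)$, $\mathcal D_b\in\mathcal P_N$. Also, $\bar L(t)\ge\min_{[0,T]}\bar L+\varepsilon$ for all $t\in[0,t_0]$ if $b=0$, and for all $t\in[t_0,T]$ if $b=1$.*

The construction has many rare orthogonal inputs, whose outputs are correlated with their frequencies. Other inputs, called *probes*, read signed sums of the fitted coefficients. The predictions on the probes have different absolute means under $\mathcal D_0$ and $\mathcal D_1$, but the same first few moments.

To deceive the pilot, about $\log N$ moments must agree. We repair the higher ones with a few exceptional probes, whose predictions involve $(1-e^{-r})^\zeta$ for complex $\zeta$. These functions are bounded for real $r\ge0$, which preserves (1).

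## 4 Examples

**Example 1** (bounded loss). Hoang et al. (2026) assume $|a^\top h-y|\le M$ on the data domain. If this holds along the flows in (1), then $\mathcal D\in\mathcal P_N$. The input $h$ may be any fixed feature map, such as a network pretrained on separate data.

**Example 2** (proportional regime). Suppose that $\|w^\top h\|_q\le M_0\sqrt{q/N}\,\|w\|$ for all $w$ and $q\ge1$. This holds for the uniform law on the sphere when $m$ is at least proportional to $N$. Since $\|a_S(t)\|^2\le Nt$, condition (1) holds with $M=1+M_0\sqrt{2T}$, however $y$ depends on $h$.

**Example 3** (unseen species). Let $h$ be the $j$-th basis vector with probability $p_j$, and let $y=1$. Then $|F_\nu|\le1$ and

$$\bar L(t)=\sum_jp_j\big(1-p_j(1-e^{-t})\big)^N .$$

As $t\to\infty$, this becomes the expected mass of the species missing from $N$ observations.

**Example 4** (a tail condition is needed to forecast $\bar L$). Let $m=1$ and $(h,y)=(N^{-1/2},1)$, so that $L_{\mathcal D}(t)=e^{-t}$. Now move mass $1/N$ to $(1,0)$. A pilot of size $o(N)$ misses this point with probability tending to one. The training set contains $j\ge1$ copies of it with probability bounded below. The loss then tends to $1-(1-e^{-(1+j)t})/(1+j)$, which exceeds $e^{-t}$ for $t>0$.

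## 5 Final Remarks

For sub-Gaussian test errors, the best $L_1$ stopping time can be learned from a vanishing fraction of the data, and Theorem 4 says exactly which fractions work. The result is asymptotic and its constants are large. We do not claim that the rule is practical as it stands.

Three questions remain. We do not know the best exponent $\gamma$ for a given $\varepsilon$. Our hard distributions have sub-Gaussian errors, and we do not know whether the lower bound persists for uniformly bounded errors. Finally, we have kept $T$ and the feature map fixed. Longer horizons and feature learning are not covered.

## Appendix A. Proof of Proposition 1

Take $\nu+1$ samples. Let $a$ be their flow and $v(t)=-e^{-tKK^\top}\mathbf y$ their training errors. Exchangeability gives $\|v_i(t)\|_2\le1$ for $\operatorname{Re}t\ge0$.

Let $a^{-i}$ be the flow without sample $i$, and let $X_{-i}=\sum_{j\ne i}h_jh_j^\top$. The difference $\Delta=a^{-i}-a$ satisfies $\dot\Delta=-X_{-i}\Delta+h_iv_i$. Integrating along the segment $[0,t]$ gives

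$$|h_i^\top a^{-i}(t)-y_i|\le|v_i(t)|+|t|\int_0^1|v_i(st)|\,ds .$$

The left side has the law of $|F_\nu(t)|$. This proves the first claim.

The function $\zeta\mapsto F_N(t(\zeta))$ is bounded and holomorphic on $\operatorname{Re}\zeta\ge0$. Its $L^2$ norm is at most $1+2T$ there. Its $L^{2q}$ norm is at most $M\sqrt{2q}$ for $\zeta>0$. Apply Riesz–Thorin interpolation in the variable $\log\zeta$. On the rays $|\arg\zeta|=\vartheta\pi/2$, the larger of these two bounds holds in $L^p$, where

$$\frac1p=\frac{1-\vartheta}{2q}+\frac\vartheta2 .$$

We have $p\ge q$ when $\vartheta\le1/(q-1)$. ∎

## Appendix B. Proof of Proposition 2

**Lemma 7.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d. real square matrices with $\|I-Z\|\le1$. Let $\tau>0$ and $\|w\|=1$. There is a holomorphic function on $|u|<1/(60\tau)$, of norm at most $3$, whose value at each point $1/\nu$ of this disc is $\mathbb E\exp(-\frac\tau\nu\sum_{i\le\nu}Z_i)\,w$.*

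*Proof.* Let $E_i$ integrate out $Z_i$. Put $Q_i=I-E_i$ and $\bar Z=\mathbb EZ$. Consider the rescaled Hoeffding components

$$\alpha_j=\nu^jQ_1\cdots Q_jE_{j+1}\cdots E_\nu\exp\Big(-\frac\tau\nu\sum_iZ_i\Big)w .$$

Differentiate in $\tau$, and insert $I=E_i+Q_i$ after the factor $Z_i$. With $u=1/\nu$, symmetry gives

$$-\dot\alpha_j=(1-ju)\big(\bar Z\alpha_j+uE_{j+1}[Z_{j+1}\alpha_{j+1}]\big)+\sum_{i\le j}Q_i\big[Z_i(u\alpha_j+\alpha_{j-1}^{(i)})\big].\tag{4}$$

Here $\alpha_{j-1}^{(i)}$ is evaluated on $Z_1,\dots,Z_j$ with $Z_i$ omitted. Initially $\alpha_0=w$ and all other components vanish.

For complex $u$, solve (4) for $0\le j\le k$ with $\alpha_{k+1}=0$, among square-integrable functions centered in each variable. Let $\Phi_k(u)$ be the resulting $\alpha_0(\tau)$. It is entire in $u$. If $u=1/\nu$ and $k\ge\nu$, the factor $1-\nu u$ closes the system at level $\nu$. Hence $\Phi_k(1/\nu)$ is the required expectation.

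*An energy estimate.* Let $|u|\le\rho$. Define $\omega_0=1$ and $\omega_{j+1}=\omega_j\rho(1+j\rho)/(j+1)$. Put

$$x_j^2=\omega_j\mathbb E\|\alpha_j\|^2,\qquad d_j^2=\omega_j\operatorname{Re}\mathbb E\langle\alpha_j,\bar Z\alpha_j\rangle\in[0,2x_j^2].$$

The hypothesis gives $\|Z\|\le2$. It also bounds both $\|Zv\|^2$ and $\|Z^\top v\|^2$ by $2\operatorname{Re}\langle v,Zv\rangle$. By Cauchy–Schwarz, each of the two terms coupling levels $j$ and $j+1$ contributes at most $\sqrt2\,b_jd_jx_{j+1}$ to the energy, where

$$b_j=\sqrt{(j+1)\rho(1+j\rho)}\le\sqrt{k\rho}+k\rho\qquad(j<k).$$

We have $2\sqrt2\,b_jd_jx_{j+1}\le d_j^2+2k\rho x_{j+1}^2+4k\rho x_jx_{j+1}$. Therefore

$$\frac12\frac d{d\tau}\sum_jx_j^2\le\sum_j(4j\rho x_j^2-d_j^2)+\sum_{j<k}2\sqrt2\,b_jd_jx_{j+1}\le10k\rho\sum_jx_j^2 .$$

For the given final time $\tau$, take $\rho=1/(10\tau)$. Then $\|\Phi_k\|\le e^k$ on $|u|\le\rho$.

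*Convergence.* In (4), every step from level $j+1$ down to level $j$ carries a factor $u$. Expanding the solution as an exponential series shows that $\Phi_k-\Phi_{k-1}$ vanishes to order $k$ at $u=0$. The Schwarz lemma gives

$$\|\Phi_k(u)-\Phi_{k-1}(u)\|\le2e^k(|u|/\rho)^k\le2^{1-k}\qquad(|u|\le\rho/6).$$

The limit of $\Phi_k$ has the stated properties. ∎

Now let $\epsilon=n^{-1/2}$ and $Z'=(h,0)(h,-\epsilon y)^\top+\epsilon^2I$. For real $v=(a,s)$, put $r=h^\top a-\epsilon ys$. Then

$$v^\top Z'v\ge\tfrac12r^2+\tfrac12\epsilon^2\|v\|^2,\qquad\|Z'v\|^2\le2r^2+2\epsilon^4\|v\|^2\le4v^\top Z'v .$$

So $\|I-Z'/2\|\le1$. On the $q$-th tensor power, let $Z$ be the average of the $q$ operators that apply $Z'/2$ to one factor. Then $\|I-Z\|\le1$, and

$$\big(a_S(\tau/\nu),1/\epsilon\big)^{\otimes q}=e^{q\epsilon^2\tau}\exp\Big(-\frac{2q\tau}\nu\sum_iZ_i\Big)(0,1/\epsilon)^{\otimes q}.$$

Pair this identity with $\mathbb E(h,-\epsilon y)^{\otimes q}$, whose norm is at most $2^{q/2}$, and apply Lemma 7. The resulting bound is $3(2e^2n)^{q/2}\le3(16n)^{q/2}$. ∎

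## Appendix C. Proof of Proposition 3

Let $X=K^\top K$, $\Sigma=\mathbb Ehh^\top$ and $\Gamma=\|(\nu\Sigma)^{1/2}(X+I)^{-1/2}\|^2$.

We use the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Chapter 7). Let $Y_i\preceq bI$ be independent centered symmetric matrices with $\sum\mathbb EY_i^2\preceq V$. Then, for $r\ge\|V\|^{1/2}+b/3$,

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Y_i\big)\ge r\Big)\le4\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-r^2/2}{\|V\|+br/3}\Big).$$

For $\lambda\ge16$, apply it to the matrices $\Sigma-h_ih_i^\top$ conjugated by $(\nu\Sigma+\lambda I)^{-1/2}$. We may take $b=\|V\|=1/\lambda$, $\operatorname{tr}V/\|V\|\le1+\nu$ and $r=1/2$. Thus $\nu\Sigma\preceq2X+\lambda I$ except with probability $4(1+\nu)e^{-3\lambda/28}$. It follows that $\|\Gamma\|_4\le C\log\nu$.

First suppose that $\varphi(0)=\varphi'(0)=0$ and that $\varphi'$ is $B$-Lipschitz. Put $\mathcal L(a)=\mathbb E\varphi(a^\top h-y)$. By Cauchy–Schwarz, $\nabla\mathcal L(a_S)=\Sigma^{1/2}g$ with $\|g\|^2\le B^2\,\mathbb E[F_\nu^2\mid S]$. Deleting sample $i$ changes $a_S(t)$ by

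$$\Delta_i=\int_0^te^{-sX}h_i\,F^{(i)}(t-s)\,ds ,$$

where the leave-one-out error $F^{(i)}$ has the law of $F_{\nu-1}$. We have

$$\|Ke^{-sX}\Sigma^{1/2}\|\le\sqrt{\Gamma/\nu}\,\big(1+\min(\nu,1/s)\big),\qquad\|\Sigma^{1/2}e^{-sX}\|\le\sqrt{\Gamma/\nu}\,(1+s^{-1/2}).\tag{5}$$

The first bound gives

$$\Big(\sum_i(\nabla\mathcal L(a_S)^\top\Delta_i)^2\Big)^{1/2}\le\sqrt{\Gamma/\nu}\,\|g\|\int_0^t\big(1+\min(\nu,1/s)\big)\max_i|F^{(i)}(t-s)|\,ds .$$

By (1) and Hölder's inequality with exponents $8,4,8$, this has $L^2$ norm at most $CB\nu^{-3/8}\log^2\nu$. The Taylor remainder is at most $B\|\Sigma^{1/2}\Delta_i\|^2$, and (5) gives $\sum_i\mathbb E\|\Sigma^{1/2}\Delta_i\|^4\le C\nu^{-1}\log^2\nu$. The Efron–Stein inequality now yields

$$\operatorname{Var}\mathcal L(a_S(t))\le\sum_i\mathbb E\big(\mathcal L(a_S+\Delta_i)-\mathcal L(a_S)\big)^2\le CB^2\nu^{-2/3}.\tag{6}$$

For $|x|$, apply (6) to the Huber function with $B=\nu^{1/6}$, which is within $1/B$ of $|x|$. For $x^q$, apply it to the function with second derivative $q(q-1)\min(|x|,b)^{q-2}$, where $b^q=\nu^{1/6}$. This function is within $x^{2q}/b^q$ of $x^q$. In both cases (2) follows.

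Let $\mathcal T$ be the geometric grid with ratio $1-\log^{-2}N$, descending from $T$ until it passes $N^{-2}$. Below its last point, $F_N$ varies by at most $1/N$. Proposition 1 and Cauchy's formula give $\|\dot F_N(t)\|_2\le(1+2T)/t$. So the oscillation of $L_{\mathcal D}$ on each grid cell has $L^2$ norm $O(\log^{-2}N)$. The largest oscillation therefore has mean $O(\log^{-1/2}N)$. Together with (2) at the grid points, this proves (3). ∎

## Appendix D. Proof of Proposition 5

By (1) and (2), each value recorded in Step 1 at a time $t'\le2T$ estimates $\mathbb EF_{\nu_j}(t')^q$ with mean error at most $C_qn^{-1/6}$.

*Extrapolation in sample size.* The nodes $u_j=1/\nu_j$ lie in $[2/n,4/n]$, and $|u_i-u_j|\ge|i-j|/(2kn)$. The absolute values of their Lagrange coefficients at $1/N$ therefore sum to at most

$$\sum_j\frac{(8k)^k}{j!\,(k-j)!}\le44^k .$$

Let $\tau\le\tau_0=n/(120q\Lambda)$, with $\Lambda\ge8$. On $|u|\le4/n$, the function in Proposition 2 differs from its Taylor polynomial of degree $k$ by at most $6(16n)^{q/2}(4/\Lambda)^{k+1}$.

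Choose $\Lambda=\Lambda(q,T)$ so large that this quantity times $1+44^k$ is at most $C_q/n$, and that $\tau_0/\nu_j\le2T$. Step 2 then estimates $\mathbb EF_N(\tau/N)^q$ with mean error at most

$$C_q\,44^kn^{-1/6}.\tag{7}$$

*Extrapolation in time.* Put $s_j=1+j/k$ for $1\le j\le k$, and $B(s)=\prod_j(s-s_j)/(s+s_j)$. For $0<\sigma\le1$, define

$$c_j(\sigma)=-\frac{2\sigma B(\sigma)}{(s_j^2-\sigma^2)B'(s_j)} .\tag{8}$$

We have $|c_j|\le1/|B'(s_j)|\le4(4k)^{k-1}/((j-1)!\,(k-j)!)$. Hence $\sum_j|c_j|\le22^k$.

Let $G$ be holomorphic on $\operatorname{Re}s>0$, bounded, and continuous up to the boundary. Integrate $2\sigma B(\sigma)G(s)/((s^2-\sigma^2)B(s))$ over the imaginary axis, where $|B|=1$. The residue theorem gives

$$\Big|G(\sigma)-\sum_jc_j(\sigma)G(s_j)\Big|\le|B(\sigma)|\sup|G|\le e^{-k\sigma}\sup|G| .\tag{9}$$

Write the target time as $t=t(\zeta)$, so that $\zeta\ge1/(2T)$. Set

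$$\zeta_*=\max(\zeta,N/\tau_0),\qquad\sigma=(\zeta/\zeta_*)^{q-1},\qquad G(s)=\mathbb EF_N\big(t(\zeta_*s^{1/(q-1)})\big)^q .$$

Then $G(\sigma)$ is the target and $\sigma\ge c_q(n/N)^{q-1}$. Proposition 1 gives $|G|\le C_q$. Each $G(s_j)$ concerns a time at most $\tau_0/N$, so Step 2 estimates it. Define $\hat\mu_q(t)$ by combining these estimates with the coefficients $c_j(\sigma)$.

The claim follows from (7) and (9), since $968^kn^{-1/6}\le n^{-1/12}$. ∎

## Appendix E. Proof of Proposition 6

Throughout, $N$ is large and constants may depend on $\gamma$. Put

$$\ell=\log N,\qquad\rho=\ell^{-\gamma},\qquad R=\lceil\ell^{40}\rceil,\qquad d=\lfloor N/R\rfloor,\qquad J=Rd .$$

### E.1 Signals and their visible part

Let $\pi(\theta)\propto(1+\theta)^{-4}$ be a probability on $\{0,1,2,\dots\}$. For a square-summable sequence $g$, with norm $\|g\|$, define

$$\hat g(r)=\sum_\theta\pi(\theta)g(\theta)e^{-r\theta},\qquad\mu_g(k)=\sum_\theta\pi(\theta)g(\theta)e^{-\rho\theta}\frac{(\rho\theta)^k}{k!}.$$

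For $\operatorname{Re}\zeta\ge5$, let $g_\zeta(\theta)=(-1)^\theta\binom\zeta\theta/\pi(\theta)$. The fifth derivative of $(1-w)^\zeta$ is bounded by $e^{C|\zeta|}$ on the unit disc, so $|\binom\zeta\theta|\le e^{C|\zeta|}(1+\theta)^{-5}$. Thus, for an absolute constant $C_1\ge1$,

$$\hat g_\zeta(r)=(1-e^{-r})^\zeta,\qquad\|g_\zeta\|\le e^{C_1|\zeta|}.\tag{10}$$

Let $\sigma_0=5+25/\gamma$ and $\sigma=\sigma_0+\Delta$, where the constant $\Delta\ge4$ is chosen in E.2. A *signal* is a pair $v=(x,g)$ of a scalar and a sequence. Its *visible part* is

$$V(v)=\Big(\rho^{\sigma-5}x,\ \big((1+k)^3\mu_g(k)\big)_{k\ge0}\Big).$$

We measure visible parts and their tensor powers by the sum $|\cdot|_1$ of the absolute values of their entries. Put

$$v_\zeta=(\rho^{\zeta-\sigma},g_\zeta),\qquad u=\log(1/\rho)-2,\qquad\mathcal U=\{\lambda:\operatorname{Re}\lambda\ge u,\ |\operatorname{Im}\lambda|\le3\}.$$

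We claim that

$$V(v_\zeta)=\int_{\mathcal U}e^{-(\zeta-5)\lambda}\,d\varpi(\lambda),\tag{11}$$

where $\varpi$ is a sequence of complex measures, independent of $\zeta$, whose total variations sum to at most an absolute constant $C_2$.

For the first entry, use a point mass at $\log(1/\rho)$. Next, $\mu_{g_\zeta}(k)$ is the $k$-th Taylor coefficient of $f(w)=z(w)^\zeta$, where $z(w)=1-e^{-\rho(1-w)}$. For $k\ge5$, express it as an integral of $f^{(5)}$ over the unit circle. This gains a factor $C(1+k)^{-5}$.

Now express $f^{(5)}(w)$ by Cauchy's formula on the circle $|w'-w|=|1-w|/2$. On this circle, $z(w')=e^{-\lambda}$ with $\lambda\in\mathcal U$, and $|z(w')|^5\le C|1-w|^5$. The latter bound cancels the Cauchy factor. For $k<5$, integrate $f$ itself. This proves (11).

### E.2 Two laws with matching visible moments

Put $\delta=C_2e^{-(\sigma_0-5)u}=O(\ell^{-25})$ and $k_*=\lceil5\ell\rceil$.

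**Lemma 8.** *There are fixed laws $\mathsf P_0,\mathsf P_1$ on $[-1,1]$ with $\int|x|\,d\mathsf P_0<\int|x|\,d\mathsf P_1$, and laws $\Pi_0,\Pi_1$ on real signals, with the following properties.*

1. *Up to normalization, $\Pi_b$ is the law of $xv_\sigma$, $x\sim\mathsf P_b$, plus a positive measure that integrates $(1+|x|+\|g\|)^{20}$ to at most $\ell^{-100}$.*
2. *Almost surely, $|x|\le\ell^\Delta$, $|V|_1\le\delta$, $\hat g(0)=0$ and $\sup_{r\ge0}|\hat g(r)|\le1$.*
3. *The second moment $\varsigma^2\le2$ of $x$ is the same under both laws, and $|\int V^{\otimes j}d(\Pi_1-\Pi_0)|_1\le2\delta^jN^{-3}$ for $j\le k_*$.*

*Proof.* Let $\alpha=4/u$ and $p=\pi/(4\alpha)$. Note that $\mathcal U\subset\{|\arg\lambda|<\alpha\}$. Let $\mathcal C$ be the two rays $\arg\xi=\pm(\pi/2-\alpha)$. By (11), $|V(v_{\sigma_0+\xi})|_1\le\delta$ for $\xi\in\mathcal C$ and for $\xi=\Delta$.

Choose a constant $A$ with $A^p\ge\ell^{21}$. Then choose a constant $\Delta$ with $e^{\Delta u/(2A^2)}\ge\ell^{21}$. Both choices are possible because $u\sim\gamma\log\ell$. Let $Q=\lceil(20C_1+1)\Delta\rceil$.

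*Step 1: a scalar approximation.* For $Q\le j\le k_*$ and $|\arg\Lambda|\le\alpha$, define

$$H_j(\Lambda)=e^{-\Delta\Lambda}\Big(1-\exp\big(-(A\Lambda/(ju))^p\big)\Big)^j .$$

The expression in parentheses has modulus at most $2$. For $|\Lambda|\le ju/A^2$, its modulus is at most $A^{-p}$. So the integral of $|H_j|$ along either boundary ray is at most $\ell^{-20j}$.

Apply Cauchy's formula on the sector. For $\Lambda$ inside it and $\arg\Lambda'=\pm\alpha$, write $(\Lambda-\Lambda')^{-1}$ as the integral of $e^{-\xi(\Lambda-\Lambda')}$ along $\arg\xi=\pm(\pi/2-\alpha)$. There $|e^{\xi\Lambda'}|=1$. We obtain

$$H_j(\Lambda)=\int_{\mathcal C}e^{-\xi\Lambda}\,\widetilde H_j(\xi)\,d\xi,\qquad|\widetilde H_j|\le\ell^{-20j}/(2\pi).$$

Let $\Lambda_1=(20C_1+1)/\sin\alpha$ and $dw_j=e^{(\Delta-\xi)\Lambda_1}\widetilde H_j(\xi)\,d\xi$. Since $e^{\Delta\Lambda_1}\le\ell^Q$,

$$\int e^{20C_1|\xi|}\,d|w_j|\le\ell^{-19j}.\tag{12}$$

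Also $\int e^{-\xi\Lambda}dw_j=e^{\Delta\Lambda_1}H_j(\Lambda+\Lambda_1)$. If $\Lambda$ is a sum of $j$ elements of $\mathcal U$, then $|\Lambda+\Lambda_1|\ge ju$. The inner exponential is then at most $e^{-A^p/2}$ in modulus. Hence

$$\Big|\int e^{-\xi\Lambda}dw_j-e^{-\Delta\Lambda}\Big|\le N^{-3}.$$

Inserting this in the $j$-th tensor power of (11) gives

$$\Big|\int V(v_{\sigma_0+\xi})^{\otimes j}dw_j(\xi)-V(v_\sigma)^{\otimes j}\Big|_1\le\delta^jN^{-3}.\tag{13}$$

*Step 2: real signals, one moment at a time.* Markov's inequality for polynomials and the Hahn–Banach theorem give a real signed measure $\upsilon_j$ on $[-1,1]$, of total variation at most $k_*^{2j}$, with $\int r^id\upsilon_j=\mathbf 1_{i=j}$ for $0\le i\le k_*$. Let $\mathfrak m_j$ be the image of

$$\operatorname{Re}\big(2^je^{\mathrm ij\vartheta}w_j(d\xi)\big)\,\frac{d\vartheta}{2\pi}\,\upsilon_j(dr),\qquad\vartheta\in[0,2\pi],$$

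under $(\xi,\vartheta,r)\mapsto r\operatorname{Re}(e^{-\mathrm i\vartheta}v_{\sigma_0+\xi})$. Its visible moments of order $i\le k_*$ vanish for $i\ne j$. Integration in $\vartheta$ shows that its visible moment of order $j$ is the real part of the integral in (13).

*Step 3: the laws.* Since $|x|$ is not a polynomial, there are laws $\mathsf P_0,\mathsf P_1$ on $[-1,1]$ with equal moments of order less than $Q$ and $\int|x|\,d\mathsf P_0<\int|x|\,d\mathsf P_1$. Identify them with laws of $xv_\sigma$. Put

$$\mathfrak m=\sum_{j=Q}^{k_*}\Big(\int x^jd(\mathsf P_1-\mathsf P_0)\Big)\mathfrak m_j,\qquad\Pi_0\propto\mathsf P_0+\mathfrak m^+,\qquad\Pi_1\propto\mathsf P_1+\mathfrak m^- .$$

The normalizations agree because $\mathfrak m$ has total mass zero. Property 3 follows from Step 2 and (13). Property 2 follows from (10), (11) and $\operatorname{Re}\xi\ge0$. By (10) and (12), the integral in property 1 is at most

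$$C\ell^{20\Delta}\sum_{j\ge Q}(2k_*^2\ell^{-19})^j\le\ell^{-100}.\qquad∎$$

### E.3 The data distribution

Draw signals $(x_l,g_l)$, $l\le d$, independently from $\Pi_b$. For $i\le J$, independently draw $\theta_i\sim\pi$ and a uniform vector $G_i\in\{\pm1\}^d$. Define

$$\chi_i=\frac1{\sqrt d}\sum_lG_{il}x_l,\qquad\psi_i=\frac1{\sqrt d}\sum_lG_{il}(g_l-x_lg_\sigma),\qquad f_i=\eta\big(e^{\varsigma^2/2}\sin(\chi_i)\,g_\sigma+\psi_i\big),$$

where $\eta=1/(4e\|g_\sigma\|+4)$. Draw $y_i\in\{\pm1\}$ independently, with mean $f_i(\theta_i)$ truncated to $[-1,1]$.

Let $\kappa\in(0,1/2]$ be a constant chosen in E.6. Until that choice, no constant depends on it. The distribution $\mathcal D_b$ is proportional to the sum of three parts:

- the *coordinates* $(\mathbf e_i,y_i)$, with weights $\theta_i$, where $\mathbf e_i$ is the $i$-th basis vector;
- the *probes* $\big(\kappa(JR)^{-1/2}\sum_iG_{il}\mathbf e_i,\ 0\big)$, each with weight $R$;
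- a *correction block* of total weight $J$ on additional coordinates, which is nonrandom and the same for both $b$.

The total weight is $\Theta=2J+\sum_i\theta_i$. A *Poisson sample at scale $s$* contains, independently, $\mathrm{Poisson}(sw)$ copies of each atom of weight $w$.

Put $e_l=\|g_l-x_lg_\sigma\|$. Call the signals *regular* if

$$\frac1d\sum_le_l^2\le\ell^{-20},\qquad\Big|\frac1d\sum_lx_l^2-\varsigma^2\Big|\le d^{-1/4}.$$

By Lemma 8 and the tenth-moment bound for independent sums, this fails with probability $O(d^{-2})$. The same holds if some signals follow $\Pi_0$ and the others $\Pi_1$, and if one of them is set to zero. For regular signals, Hoeffding's inequality in Hilbert space gives

$$\mathbb P(\|f_i\|>1/4)\le\mathbb P(\|\psi_i\|>1)\le2e^{-\ell^{20}/2}.\tag{14}$$

### E.4 The pilot cannot distinguish the two laws

Reveal all $G_i$, all $y_i$, and a Poisson sample at scale $\rho$. With probability $1-o(1)$ it contains at least $n$ points, and the pilot can be simulated from it. The counts of probes and correction points carry no information. Let $k_i$ be the count of coordinate $i$.

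We change the laws of the signals from $\Pi_0$ to $\Pi_1$ one at a time. To change signal $l$, condition on the $G_i$ and on the other signals. Let $f_i^0$ be $f_i$ with signal $l$ set to zero. Outside an event of probability $O(d^{-2})$, we have $\|f_i^0\|\le1/4$ for all $i$.

If $|x_l|+\|g_l\|\le d^{1/10}$, no truncation occurs. The pairs $(k_i,y_i)$ then have the product law $P^V$ with factors

$$P_i^V(k,y)=\tfrac12\big(p_0(k)+y\,\mu_{f_i}(k)\big),\qquad p_0(k)=\sum_\theta\pi(\theta)e^{-\rho\theta}\frac{(\rho\theta)^k}{k!}.$$

This formula depends on signal $l$ only through its visible part $V$. It extends holomorphically to complex $V$, and each factor keeps total mass one.

By (11), $\sum_k(1+k)^3|\mu_{g_\sigma}(k)|\le C\rho^{\sigma-5}$. Also $|x_l|\le\rho^{5-\sigma}|V|_1$. For $|V|_1\le1$, it follows that

$$\sum_k(1+k)^3\,|\mu_{f_i}(k)-\mu_{f_i^0}(k)|\le C|V|_1/\sqrt d .$$

The term $\theta=\lceil k/\rho\rceil$ shows that $p_0(k)\ge c\rho^4(1+k)^{-5}$. Moreover, $P_i^0(k,y)\ge\frac38p_0(k)$. Hence

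$$\int\Big|\frac{dP^V}{dP^0}\Big|^2dP^0=\prod_{i\le J}\Big(1+\sum_{k,y}\frac{|P_i^V-P_i^0|^2}{P_i^0}\Big)\le\exp\big(CR\rho^{-4}|V|_1^2\big).$$

Thus $P^V$ has total variation at most $2$ on the complex ball of radius $\delta_0=\rho^3R^{-1/2}$. Note that $\delta_0\ge6\delta$.

By Cauchy's inequality and polarization, the $j$-th Taylor term of $P^V$ is a $j$-linear map of norm at most $2(e/\delta_0)^j$. Expanding in coordinates, it acts on tensors with the same bound in $|\cdot|_1$. Use property 3 of Lemma 8 for $j\le k_*$, and property 2 for $j>k_*$. We find that $\int P^Vd(\Pi_1-\Pi_0)$ has total variation $O(N^{-3})$.

Signals with $|x_l|+\|g_l\|>d^{1/10}$ have probability $O(d^{-2})$. For them, both the true law and $P^V$ have bounded total variation. Each replacement therefore costs $O(d^{-2})$, and all $d$ replacements cost $o(1)$. This proves part 1 of the proposition.

### E.5 The flow

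Fix regular signals and take a Poisson sample at scale $s\in(0,1]$. Let $N_i$ and $n_l$ be the counts of coordinates and probes. The correction block evolves separately. Put

$$\beta=\frac1J\sum_ia_iG_i,\qquad W=\kappa^2\operatorname{diag}(n_l/R),\qquad r_t=s(1-e^{-t}).$$

The prediction on probe $l$ is $\kappa\sqrt d\,\beta_l$, and GF reads

$$a_i(t)=(1-e^{-tN_i})y_i-\int_0^te^{-(t-t')N_i}\,G_i^\top W\beta(t')\,dt' .\tag{15}$$

Let $B$ solve the scalar equation

$$B(t)=-\eta\,\hat g_\sigma(r_t)-\kappa^2s\int_0^t\mathbb E\big[e^{-(t-t')N_1}\big]B(t')\,dt' .\tag{16}$$

In particular, $B(t)=-\eta\hat g_\sigma(r_t)+O(\kappa^2)$ on $[0,2T]$.

**Lemma 9.** *For each $t\le2T$, the following hold for all $l$ and $i$, with probability at least $1-N^Ce^{-\ell^3}$ over the $(G_i,\theta_i,y_i)$ and the sample:*

$$\sqrt d\,|\beta_l(t)|\le C,\qquad|\sqrt d\,\beta_l(t)-x_lB(t)|\le C(e_l+\ell^{-10}),\qquad|G_i^\top W\beta(t)|\le C(\kappa^2|\chi_i|+\ell^{-1}).$$

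*Proof.* By Poisson concentration, we may condition on a value of $W$ with $\|W-\kappa^2sI\|\le R^{-1/3}$. The tuples $(G_i,\theta_i,y_i,N_i)$ are then i.i.d. Independence of the signs gives

$$\mathbb E[G_{1l}\sin\chi_1]=\sin(x_l/\sqrt d)\prod_{l'\ne l}\cos(x_{l'}/\sqrt d).$$

Using regularity, $|x_l|\le\ell^\Delta$ and (14), we deduce that, uniformly in $t\ge0$,

$$\sqrt d\;\mathbb E\big[y_1e^{-tN_1}G_{1l}\big]=\eta\,\hat g_l(r_t)+O(d^{-1/5}).\tag{17}$$

The right side is bounded for every $l$, even when $\|g_l\|$ is large.

*Step 1: leaving out one coordinate.* Write $*$ for convolution on $[0,t]$. Averaging (15) against $G_i$ gives $\beta=\beta^0-\Gamma*W\beta$, where

$$\beta^0(t)=\frac1J\sum_i(1-e^{-tN_i})y_iG_i,\qquad\Gamma(t)=\frac1J\sum_ie^{-tN_i}G_iG_i^\top .$$

Let $\beta^{-i}$ solve this equation with the $i$-th terms removed, and let $\mathcal K^{-i}$ be the corresponding resolvent kernel. Both are independent of the $i$-th tuple. Subtraction gives

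$$\beta-\beta^{-i}=\frac1J\big(a_iG_i+\mathcal K^{-i}*(a_iG_i)\big).\tag{18}$$

Put $\omega=\|\Gamma(0)\|$. The standard norm bound for a sign matrix gives $\mathbb P(\omega>r)\le e^{-cJr}$ for $r\ge C_0$. We have $\|\beta^0\|\le\sqrt\omega$ and $\|\Gamma(t)\|\le\omega$. So on $\{\omega\le C_0\}$, Gronwall's inequality bounds $\beta$, $\beta^{-i}$ and $\mathcal K^{-i}$ by a constant on $[0,2T]$.

In general, these quantities and $a_i$ are at most $N^Ce^{C\omega}$. The event $\omega>C_0$ thus contributes $O(e^{-\sqrt N})$ to the $L^p$ norms below, for $p\le2\ell^3$, and we neglect it. Where independence is needed, we define this event without tuple $i$, which changes $\omega$ by at most $1/R$.

*Step 2: concentration.* Let $a_i^*=\sup_{t\le2T}|a_i(t)|$. Since $\|G_i\|^2/J=1/R$, equations (15) and (18) give

$$a_i^*\le1+\int_0^{2T}|G_i^\top W\beta^{-i}(t)|\,dt+Ca_i^*/R .$$

Khintchine's inequality yields $\|a_i^*\|_p\le C\sqrt p$. Apply it again to the $l$-th coordinate of $\mathcal K^{-i}G_i$. Then (18) gives $\|\beta_l-\beta_l^{-i}\|_p\le Cp/J$.

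The increments $\mathsf d_i$ of the Doob martingale of $\beta_l$ obey twice this bound. Burkholder's inequality gives $\|\sum\mathsf d_i\|_p\le p(\sum\|\mathsf d_i\|_p^2)^{1/2}$. Hence

$$\sqrt d\,\|\beta_l-\mathbb E\beta_l\|_p\le Cp^2R^{-1/2}\qquad(2\le p\le\ell^3).\tag{19}$$

*Step 3: the mean.* Put $\bar\beta_l=\sqrt d\,\mathbb E\beta_l=\sqrt d\,\mathbb E[a_1G_{1l}]$. Insert (18) in (15) for $i=1$.

We have $G_1^\top WG_1=\operatorname{tr}W$. Given the other tuples, $G_1^\top W\mathcal K^{-1}(t)G_1$ has mean $\operatorname{tr}(W\mathcal K^{-1}(t))$ and variance $O(d)$. Here the superscript $-1$ means that tuple $1$ is left out. Replacing this quadratic form by its mean gives

$$a_1=\mathsf f-\mathsf Ka_1+\mathsf r,\qquad\mathbb E\sup_t|\mathsf r(t)|\le C\sqrt d/J .$$

The function $\mathsf f$ is the right side of (15) with $\beta^{-1}$ in place of $\beta$. The operator $\mathsf K$ is convolution with $e^{-tN_1}$, followed by convolution with a signed measure of total variation $O(1/R)$. That measure depends only on the other tuples.

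Expand $a_1=\sum_{j\ge0}(-\mathsf K)^j(\mathsf f+\mathsf r)$ and consider the contributions to $\bar\beta_l$.

- The terms containing $\mathsf r$ contribute $O(d/J)=O(1/R)$.
- The terms containing $y_1$ with $j\ge1$ sum to $y_1\int e^{-t'N_1}\mathfrak n(dt')$. The measure $\mathfrak n$ lives on $[0,\infty)$, has total variation $O(1/R)$, and is independent of tuple $1$. By (17), these terms contribute $O(1/R)$.
- In the terms containing $\beta^{-1}$, the count $N_1$ is independent of $G_1$. Averaging over $G_1$ turns $G_{1l}\,G_1^\top W\beta^{-1}$ into $W_{ll}\beta_l^{-1}$. By Step 2, $\sqrt d\,\mathbb E|\beta_l^{-1}|\le|\bar\beta_l|+1$.

Keeping the terms with $j=0$, we obtain

$$\bar\beta_l(t)=-\eta\hat g_l(r_t)-\kappa^2s\int_0^t\mathbb E\big[e^{-(t-t')N_1}\big]\bar\beta_l(t')\,dt'+O\big(R^{-1/3}(1+\sup|\bar\beta_l|)\big).$$

Gronwall's inequality gives $|\bar\beta_l|\le C$. Since $|\hat g_l-x_l\hat g_\sigma|\le e_l$, comparison with (16) gives $|\bar\beta_l-x_lB|\le C(e_l+R^{-1/3})$. The first two claims follow from (19) with $p=\ell^3$.

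*Step 4: the third claim.* Let $\mathbf x=(x_l)$. By the second claim, regularity and (18), with the stated probability,

$$\big\|W\beta^{-i}-\kappa^2sB\,\mathbf x/\sqrt d\big\|\le C\ell^{-10},\qquad|G_i^\top W(\beta-\beta^{-i})|\le\ell^{-1}.$$

The vector in the first bound is independent of $G_i$. Its inner product with $G_i$ exceeds $\ell^2$ times its norm with probability at most $2e^{-\ell^4/2}$. This completes the proof. ∎

### E.6 Conclusion

*Fixed sample sizes.* Apply Lemma 9 on grids of mesh $N^{-5}$ in $s$ and $t$. By Markov's inequality, with probability $1-o(1)$ the distribution $\mathcal D_b$ has the following property: at every grid scale, the bounds hold at all grid times except with conditional probability $e^{-\ell^3/2}$.

By the law of large numbers, we may also assume that $\Theta\le CN$ and that $J^{-1}\sum_i\theta_ie^{\chi_i^2/20}\le C$.

For $1\le\nu\le N$, choose the grid scale nearest $\nu/\Theta$. The Poisson sample has size $\nu$ with probability at least $cN^{-1/2}$. Given this event, it is an i.i.d. sample of size $\nu$. The bounds of Lemma 9 therefore hold for such a sample, except with probability $e^{-\ell^3/3}$. They extend to all $t\le2T$ because $\|\dot a\|\le N$.

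On this event, probe errors are bounded, and (15) gives

$$|a_i(t)-y_i|=e^{-tN_i}+O(\kappa^2|\chi_i|+\ell^{-1}).\tag{20}$$

Off this event, errors are $O(N)$, which is negligible for moments of order at most $\ell$. The coordinates and probes thus satisfy (1) with some constant in place of $M$.

*The loss curves.* For $\nu=N$, the scale converges to $s_*=1/(2+\mathbb E\theta_1)$. From now on $r_t=s_*(1-e^{-t})$. Use Lemma 9, (20) and the law of large numbers. With probability $1-o(1)$, uniformly in $t$, the coordinates and probes contribute

$$\mathbb E\big[\theta_1e^{-\theta_1r_t}\big]+\kappa\eta\,(1-e^{-r_t})^\sigma\int|x|\,d\mathsf P_b+O(\kappa^2)+o(1)$$

to $(\Theta/J)\bar L(t)$. Write this as $\Psi(t)+(2b-1)\kappa\phi(t)+O(\kappa^2)+o(1)$. Here $\Psi$ is continuous and independent of $b$. The function $\phi$ is independent of $\kappa$, strictly increasing, and zero at $0$. Fix $\kappa$ so that the $O(\kappa^2)$ term is at most $\kappa\phi(T)/20$.

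*The correction block.* By the Weierstrass theorem, there is a sum $\sum_{j=1}^{j_0}c_je^{-jt}$ that differs from $-\Psi$ on $[0,T]$ by a constant, up to an error $\kappa\phi(T)/20$. For each $j$, add one new coordinate, of weight $J/j_0$, with input value $\sqrt{jj_0/(s_*J)}$. Choose its output as follows.

- If $c_j\ge0$, the output is $j_0c_j$.
- If $c_j<0$, the output is $8j_0|c_j|$ with probability $1/4$, and $0$ otherwise.

In both cases the prediction converges to $(1-e^{-jt})$ times the mean output. The contribution to $(\Theta/J)\bar L(t)$ is then a constant plus $c_je^{-jt}+o(1)$. These errors are bounded for every sample size.

Up to an additive constant, $(\Theta/J)\bar L$ is now within $\kappa\phi(T)/10+o(1)$ of $(2b-1)\kappa\phi$. Choose $t_0$ with $\phi(t_0)=\phi(T)/2$. For $b=0$, every $t\le t_0$ is worse than $T$ by at least $\kappa\phi(T)/4$ on this scale. For $b=1$, every $t\ge t_0$ is worse than $0$ by the same amount.

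Finally, multiply all outputs by a small constant, so that $|y|\le1$ and (1) holds with the given $M$. All errors scale by the same constant. This proves part 2. ∎

## Appendix F. Proof of Theorem 4

By (3), the regret of any rule equals $\mathbb E\bar L(\hat t)-\min\bar L+o(1)$, uniformly over $\mathcal P_N$. This holds whether or not the pilot is part of $S$.

*Part 1.* Start from

$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\omega x}{\omega^2}\,d\omega .$$

Truncate the integral at $\Omega=16/\varepsilon$. For an even integer $Q$, replace the cosine by its Taylor polynomial of degree $Q-2$. This gives an even polynomial $p(x)=\sum_qp_qx^q$, and (1) yields

$$\mathbb E\,\big||F_N(t)|-p(F_N(t))\big|\le\frac2\Omega+\Big(\frac{e\Omega M}{\sqrt Q}\Big)^Q\le\frac\varepsilon4$$

for some $Q=O((1+M)^2/\varepsilon^2)$.

If $\gamma\le1/(2Q)$ and $n\ge N/(\log N)^\gamma$, each error in Proposition 5 with $q\le Q$ is $O(e^{-c\sqrt{\log N}})$. Summing over the grid gives

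$$\mathbb E\max_{t\in\mathcal T}\Big|\sum_qp_q\hat\mu_q(t)-\bar L(t)\Big|\le\varepsilon/4+o(1).$$

The minimizer over $\mathcal T$ therefore has regret at most $\varepsilon/2+o(1)$.

*Part 2.* We may assume $\gamma\le1$. By part 1 of Proposition 6, every rule satisfies

$$\mathbb P_{b=0}(\hat t\le t_0)+\mathbb P_{b=1}(\hat t>t_0)\ge1-o(1).$$

By part 2 of that proposition, its regret is at least $\varepsilon/2-o(1)$ for some $\mathcal D\in\mathcal P_N$. Rename $\varepsilon/3$ as $\varepsilon$.

If $\log(N/n)=o(\log\log N)$, part 1 eventually applies for every $\varepsilon$. Otherwise, part 2 applies along a subsequence. ∎
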